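# Finite Variance Is Necessary and Sufficient for a Bounded Delay Gap in Non-Preemptive Scheduling of Batch Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs, each a batch of tasks, arrive at arbitrary times to $m$ parallel servers. Tasks are neither preempted nor replicated. Their service times are positive and independent, with finite-mean distributions that may depend on the server. Sun, Koksal, and Shroff proved that for New-Better-than-Used (NBU) distributions, the Fewest Unassigned Tasks first (FUT) policy is within an additive constant of the optimal mean average delay. We show that NBU can be replaced by finite variance, and by nothing weaker. If all variances are finite, the gap between FUT and the best causal policy that knows all future arrivals is bounded uniformly in the number, sizes, and arrival times of the jobs. If some variance is infinite, no policy without knowledge of future arrivals has a bounded gap. For identical servers whose service time tail is of order $x^{-\alpha}$, $\alpha>2$, the smallest worst-case gap achievable without such knowledge is $\Theta(m^{1/(\alpha-1)})$, and FUT attains this order.

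## I. Introduction

Computing clusters split jobs into tasks and run the tasks in parallel. A job ends only when its last task does, so a few unusually long tasks, called stragglers, often determine the delay [1]. A useful scheduling guarantee should allow for such tasks, and also for arrivals that follow no stationary law.

Most additive guarantees for multi-server scheduling restrict the arrivals. They assume that all jobs are present at time zero [2], or that the system is in steady state with Poisson or renewal input [3]–[6]. Sun, Koksal, and Shroff [7] removed this restriction for batch jobs. They proved that the mean average delay of FUT exceeds the optimum by at most a constant, whatever the number, sizes, and arrival times of the jobs.

Their theorem requires NBU service times: the remaining time of a running task must be stochastically smaller than a fresh service time. This forces an exponentially bounded tail and a coefficient of variation of at most one. It excludes Pareto, lognormal, and hyperexponential times, which are standard models of stragglers. Their companion paper [8] also treats New-Worse-than-Used times, but it does so through replication.

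The NBU assumption is central to the proof in [7], which keeps each server of FUT within one task of the same server under a competing policy. Without NBU, a server can fall far behind, and under a critical load this lag is passed on to arbitrarily many later jobs. We determine exactly when a bounded gap survives.

### A. Contributions

- For heterogeneous servers with arbitrary finite-variance distributions, FUT has a gap that does not depend on the job parameters (Theorem 1). A variant that keeps the servers occupied has a gap of at most seven times the expected maximum of $m$ equilibrium residual service times (Theorem 2).
- Every policy that does not know future arrivals has a gap of at least a weighted average of the mean residual service times (Theorem 3). Hence finite variance is necessary.
- For identical servers with a tail of order $x^{-\alpha}$, $\alpha>2$, the best gap among such policies is $\Theta(m^{1/(\alpha-1)})$, and FUT attains this order (Theorem 4).

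The main tool is a coupling that cuts each service time into a bounded head and an unbounded tail, and matches heads and tails with a renewal process at different offsets.

### B. Organization of the Paper

Section II sets up the model and Section III states the results. Section IV proves the upper bounds, and Section V concludes. The appendices contain two estimates and the lower bounds.

## II. Model and Formulation

### A. Notations and Definitions

We write $x^+=\max\{x,0\}$, $x_{(j)}$ for the $j$-th smallest component of a vector, and $\le_{\rm st}$ for the usual stochastic order.

### B. Queueing System Model

The model is that of [7], without the NBU assumption. Finitely many jobs arrive at times $0=a_1\le\dots\le a_n$, and job $i$ has $k_i\ge1$ tasks. Let $\mathcal I=\{n,(a_i,k_i)_{i\le n}\}$. Any task can run on any of the $m$ servers.

When a task starts on server $l$, its service time is drawn, independently of the past, as a copy of a random variable $X_l>0$. This variable has tail $\bar F_l$ and mean $1/\mu_l<\infty$. Arrivals and completions at an instant are processed before assignments at that instant.

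Let $R_l$ be the *equilibrium residual time* of server $l$, with density $\mu_l\bar F_l$. Let $W_l$ be a sum of $N$ independent copies of $R_l$, where $N$ is independent of them and $\Pr[N=i]=2^{-i}$ for $i\ge1$. Take these variables independent across servers, and define

$$\rho_l=\mu_l\mathbb E[X_l^2]=2\mathbb E[R_l],\qquad c=\max_l\mu_l^2\,\mathbb E[X_l^2],$$

$$\Psi=\mathbb E\big[\max_lR_l\big],\qquad \Phi=\mathbb E\big[\max_lW_l\big].$$

Then $c\ge1$, and

$$1/\mu_l\le\rho_l\le2\Psi,\qquad \Psi\le\Phi\le\sum_l\rho_l. \tag{1}$$

### C. Scheduling Policies

Let $\Pi$ be the set of causal, non-preemptive policies. Such a policy runs each task once, without interruption, and learns a service time only by watching the task run. It may idle, randomize, use the distributions, and know $\mathcal I$ in advance. A policy is **non-anticipative** if it uses no information about jobs that have not yet arrived, including their number.

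A task is *unassigned* if it has arrived but has not started. Whenever a server is idle and there are unassigned tasks, **FUT** starts a task of a job with the smallest positive number of unassigned tasks. Ties between jobs or between servers are broken by any non-anticipative rule.

The policy **FUT⁺** uses the same priorities. However, a server that finds no unassigned task stays unavailable for an independent copy of $X_l$ and then looks again. This is how FUT behaves when the cluster has an unlimited supply of lowest-priority background tasks.

### D. Delay Metric and Delay Gap

Let $V_i$ be the time at which the last task of job $i$ starts, and let $C_i$ be the completion time of job $i$. The average delay is $D_{\rm avg}=\frac1n\sum_i(C_i-a_i)$. The **gap** of a policy $P$ is

$$\Gamma(P)=\sup_{\mathcal I}\Big\{\mathbb E[D_{\rm avg}(P)\mid\mathcal I]-\inf_{\pi\in\Pi}\mathbb E[D_{\rm avg}(\pi)\mid\mathcal I]\Big\}.$$

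A bound on $\Gamma(P)$ also applies to random job parameters that are independent of the service times. Below we omit the conditioning on $\mathcal I$.

## III. Main Results

### A. Finite Variance Is Sufficient

**Theorem 1.** *If every $X_l$ has finite variance, then*

$$\Gamma(\mathrm{FUT})\le10^4c^3\,\Phi\le10^4c^3\sum_{l=1}^m\frac{\mathbb E[X_l^2]}{\mathbb E[X_l]}.$$

We have not optimized the factor $10^4c^3$. For FUT⁺, a small universal constant suffices.

**Theorem 2.** *If every $X_l$ has finite variance, then $\Gamma(\mathrm{FUT}^+)\le7\Psi$.*

For NBU times, $c\le2$ and $R_l$ is stochastically smaller than an exponential variable of rate $\mu_l$. Hence $\Phi\le2(1+\ln m)/\min_l\mu_l$, and both theorems recover the order of the bound in [7, Theorem 2] for unrestricted job sizes. Within the NBU class, that bound has a better constant, and it improves further when all jobs have fewer than $m$ tasks.

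The steady-state gaps for SRPT and the Gittins policy in [4]–[6] allow general job sizes. They concern preemptive jobs that use one server at a time, and the bounds grow as the load approaches one. For multi-task jobs with known task lengths, Li [9] gives a competitive ratio that depends on ratios of job and task sizes. The bounds above depend on neither the load nor the job sizes.

### B. Finite Variance Is Necessary

**Theorem 3.** *Let $\mu=\sum_l\mu_l$. Every non-anticipative $P\in\Pi$ satisfies*

$$\Gamma(P)\ge\sum_{l=1}^m\frac{\mu_l}{\mu}\cdot\frac{\mathbb E[X_l^2]}{2\,\mathbb E[X_l]},$$

*where the right-hand side may be infinite.*

Theorems 1 and 3 give the characterization in the title.

**Corollary 1.** *In the model of Section II, the following are equivalent:*

1. *Every $X_l$ has finite variance.*
2. *$\Gamma(\mathrm{FUT})<\infty$.*
3. *Some non-anticipative policy in $\Pi$ has a finite gap.*

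### C. The Optimal Gap for Power-Law Tails

**Theorem 4.** *Let all servers have the same fixed distribution, with $b_1x^{-\alpha}\le\bar F(x)\le b_2x^{-\alpha}$ for all large $x$, where $\alpha>2$ and $b_1,b_2>0$. As $m\to\infty$, each of*

$$\Gamma(\mathrm{FUT}),\qquad\Gamma(\mathrm{FUT}^+),\qquad\inf\{\Gamma(P):P\in\Pi\text{ non-anticipative}\}$$

*is $\Theta(m^{1/(\alpha-1)})$, with constants depending only on the distribution.*

The gap in [7] is governed by the longest of $m$ service times, which here has order $m^{1/\alpha}$. Theorem 4 shows that no non-anticipative policy achieves that order. Taking $\alpha$ close to 2 also shows that, under finite variance alone, the linear growth in $m$ in Theorem 1 cannot be improved to $m^{1-\epsilon}$.

## IV. Proofs of the Main Results

We compare all policies with a benchmark in which task starts are offered at the points of $m$ independent renewal processes. Systems with permanently busy servers are a classical way to bound first-come, first-served queues [10]–[12]. Here the comparison must hold in both directions and must respect job priorities. There are three steps:

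1. **Slots and overshoots.** We record the optimality of FUT for given start times and an overshoot bound.
2. **The renewal benchmark.** No policy is much faster than the benchmark, and the tasks running when a job is fully assigned end soon afterwards.
3. **Coupling FUT with the benchmark.** FUT is not much slower than the benchmark.

All variances are finite in this section. Theorems 3 and 4 are proven in Appendices B and C.

### A. Step 1: Slots and Overshoots

A *slot set* $\mathcal S$ is a locally finite multiset of times. A *placement* of some jobs maps their tasks to distinct slots, with no task before the arrival of its job. Let $\theta_j(\mathcal S)\in[0,\infty]$ be the earliest $t$ such that some $j$ jobs have a placement within $[0,t]$. Deleting slots cannot decrease $\theta_j$, and deleting slots later than $\theta_j$ does not change it.

**Lemma 1.** *Offer the slots of $\mathcal S$ in time order, each to a job chosen by the FUT rule. A slot is lost if no task is unassigned. Then $V_{(j)}=\theta_j(\mathcal S)$ for all $j$.*

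*Proof.* Treat the slots as consecutive unit periods of one server, and release each job at the first slot not before its arrival. The FUT rule becomes the Shortest Remaining Processing Time rule, which maximizes the number of finished jobs at every time [13], [14]. ∎

**Lemma 2.** *Finitely many random variables are drawn in succession. Before each draw we decide, from the past, whether to append the result to one of finitely many lists, and to which. Given the past, an appended variable has a fixed law associated with its list. At the end, each list is extended by fresh draws from its law. Then the lists are independent i.i.d. sequences.*

*Proof.* The joint law is unchanged if the appended variables are read in order from independent i.i.d. sequences drawn in advance. ∎

The next lemma bounds the overshoot of a random walk over a level that can be lowered adaptively.

**Lemma 3.** *Let $(\mathcal F_r)$ be a filtration. Let $X^{(r)}$ be a copy of $X_l$ that is independent of $\mathcal F_r$ and $\mathcal F_{r+1}$-measurable. Let $z_r\in[-\infty,\infty]$ be $\mathcal F_r$-measurable, with $z_{r+1}\le z_r-X^{(r)}$. Set*

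$$O=\sup\{(X^{(r)}-z_r)^+:z_r\ge0\},\qquad\sup\emptyset=0.$$

*Then $\Pr[O>\rho_l+x]\le\Pr[R_l>x]$ for all $x\ge0$.*

*Proof.* Let $U(z)=\sum_{i\ge0}\Pr[X^{(1)}+\dots+X^{(i)}\le z]$. Lorden's inequality [15] states that the mean overshoot over any fixed level is at most $\rho_l$. By Wald's identity, $U(z)\le\mu_l(z+\rho_l)$.

Fix $z\ge0$, and let $r_0$ be the first index with $z_{r_0}\le z$. If $z_{r_0+i}\ge0$, the $i$ service times beginning with $X^{(r_0)}$ sum to at most $z$. So the expected number of indices with $0\le z_r\le z$ is at most $U(z)$.

Put $y=\rho_l+x$, and let $X$ be a copy of $X_l$ independent of everything else. Then

$$\Pr[O>y]\le\sum_r\Pr[0\le z_r<X-y]\le\mathbb E[U(X-y);X>y]\le\mu_l\mathbb E[(X-x)^+].$$

The last expression equals $\Pr[R_l>x]$. ∎

We also need a bound on maxima. Since $\min\{1,s\}\le1.6(1-e^{-s})$, we have $\min\{1,\sum_l\Pr[R_l>x]\}\le1.6\Pr[\max_lR_l>x]$. Thus, for $\beta\ge1$ and possibly dependent variables $O_l\ge0$,

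$$\Pr[O_l>x]\le\beta\Pr[R_l>x]\ \text{ for all }l,x\quad\Longrightarrow\quad\mathbb E[\max_lO_l]\le1.6\,\beta\Psi. \tag{2}$$

### B. Step 2: The Renewal Benchmark

Give each server $l$ an independent sequence of i.i.d. copies of $X_l$, called *intervals*. Its slots are their partial sums, including $0$. Let $\mathcal T$ be the multiset of all these slots, and write $\theta_j=\theta_j(\mathcal T)$. Let $r_l(t)$ be the number of slots of server $l$ in $[0,t]$, and let $e_l(t)$ be its first slot after $t$.

**Proposition 1.** *For every $\pi\in\Pi$,*

$$\sum_j\mathbb E[\theta_j]\le\sum_i\mathbb E[V_i(\pi)]+3n\Psi.$$

*Proof.* We apply to each server the construction behind the vacation decomposition for a single-server queue [16]. Take an auxiliary i.i.d. sequence of copies of $X_l$, independent of the run of $\pi$. Let $O_l(I)$ be its smallest partial sum that is at least $I$, minus $I$.

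Suppose that $\pi$ starts a task on server $l$ at time $p$, when the total idle time of that server is $I$. Append auxiliary values to the interval list of server $l$ until the auxiliary values in the list total at least $I$. Then append the service time of the task. By Lemma 2, the lists define a copy of $\mathcal T$.

The interval of this task begins at the slot $p+O_l(I)\ge p$, so we obtain a placement of all jobs. Let $I_{i,l}$ be the value of $I$ at the last task of job $i$ on server $l$, or $0$ if there is none. The order of tasks on each server is preserved. Hence the last slot of job $i$ is at most

$$V_i(\pi)+\max_lO_l(I_{i,l}).$$

Given the run of $\pi$, the levels $I_{i,l}$ are constants and these $m$ overshoots are independent. By Lemma 3, each is stochastically smaller than $\rho_l+R_l$, so their maximum has mean at most $3\Psi$. Finally, $\theta_j$ is at most the $j$-th smallest of the jobs' last slots. ∎

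The time $\theta_j$ depends on the intervals, so it could in principle tend to fall inside long ones. We rule this out by stopping one server, an idea related to Hong's leave-one-out coupling [12].

**Proposition 2.** *For every $j$, $\ \mathbb E[\max_le_l(\theta_j)-\theta_j]\le3.6\,\Psi$.*

*Proof.* Fix a server $l$ with slots $t_1<t_2<\cdots$. Let $\theta^{(r)}$ be the value of $\theta_j$ when server $l$ keeps only its first $r$ slots, and put $z_r=\theta^{(r)}-t_r$. This is a function of the other servers' slots and of $t_1,\dots,t_r$. Since $\theta^{(r+1)}\le\theta^{(r)}$, we have $z_{r+1}\le z_r-(t_{r+1}-t_r)$.

If $t_r\le\theta_j<t_{r+1}$, then $\theta^{(r)}=\theta_j$. In that case $z_r\ge0$ and $e_l(\theta_j)-\theta_j=(t_{r+1}-t_r)-z_r$. Lemma 3 gives

$$\Pr[e_l(\theta_j)-\theta_j>\rho_l+x]\le\Pr[R_l>x].$$

Now apply (1) and (2). ∎

*Proof of Theorem 2.* Under FUT⁺, the times at which servers look for a task form a copy of $\mathcal T$. By Lemma 1, $V_{(j)}=\theta_j$. Every task started on server $l$ by time $\theta_j$ ends by $e_l(\theta_j)$, so $C_{(j)}\le\max_le_l(\theta_j)$. Sum over $j$ and apply Propositions 1 and 2. ∎

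### C. Step 3: Coupling FUT with the Benchmark

**Proposition 3.** *For every $j$, $\ \mathbb E[C_{(j)}(\mathrm{FUT})]\le\mathbb E[\theta_j]+9600\,c^3\Phi$.*

The coupling of Proposition 1 makes task starts earlier than their slots. An earlier start cannot replace a slot, because the job that uses the slot may not have arrived yet. We need starts that are slightly *later* than their slots.

One could give FUT a few extra service times after each idle period to put it behind. But an unusually long extra time prolongs the busy period, so these times would be biased upward. Our construction avoids this by ensuring that only bounded pieces of FUT's service times are left out of $\mathcal T$.

#### 1) Construction

Fix a server and omit the index $l$. Let $h=\mathbb E[X]/2$. The *head* of a service time $X$ is $Y=\min\{X,h\}$. If $Y=h$, we call the head *long*, and the service time has a *tail* $Z=X-h$. By the Paley–Zygmund inequality,

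$$q:=\Pr[X\ge h]\ge\frac1{4c},\qquad\mathbb E[Z]\le\frac{2h}q\le8ch. \tag{3}$$

We build a head list $Y_1,Y_2,\dots$ and a tail list $Z_1,Z_2,\dots$. Let $\nu(r)$ be the number of long heads among the first $r$. The $r$-th interval of the benchmark is $Y_r$, plus $Z_{\nu(r)}$ if $Y_r$ is long. The slot of a head is the start of its interval. During the construction, a tail is *pending* if its position exceeds the current number of long heads in the head list.

Each task of FUT gives rise to a *round*, and rounds are performed in order of start time across all servers. A round processes some artificial items, called *fillers*, and then the task itself. Each server has two balances, both initially zero:

$$w=\text{total idle time}-\text{sum of the heads of fillers},$$

$$d=\text{sum of the heads of dropped items}-\text{sum of the spare tails used}.$$

While $w\ge h$, generate and process a filler with a fresh head. If its head is long, it also has a fresh *spare tail*. Once $w<h$, process the task. The rules for processing are:

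- An item is *dropped* if $d<0$, and *kept* otherwise. The head of a kept item is appended to the head list.
- The tail of a long task is appended to the tail list, whether the task is kept or dropped.
- The spare tail of a kept long filler is *used*, meaning appended to the tail list, if and only if no tail was pending just before this filler.

Every decision to append a variable precedes its draw. By Lemma 2, after the lists are extended with fresh values, they define a copy of $\mathcal T$. The auxiliary draws do not affect the run of FUT.

The rules ensure that every long head in the list has a tail, that $w\ge0$, and that $d<h$. Also, $w<h$ at the end of each round. So fillers occur only when the server was idle just before the task.

Let $\Sigma$ be the current sum of both lists. In the round of a task that starts at time $p$, the quantity $\Sigma+w+d$ equals $p$ before each item is processed. At the end of the round it equals the task's completion time. The slot of a new head is at most the value of $\Sigma$ before it is appended. Therefore:

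- **(a)** A kept task has its slot at or before $p$.
- **(b)** A kept filler has its slot strictly before $p$.
- **(c)** The task completes before $\Sigma+2h$, with $\Sigma$ evaluated at the end of its round.

#### 2) Sample-path comparison

Fix $j$ and write $\theta=\theta_j$. Let $\sigma$ be the latest arrival time, at most $a_j$, such that every task that arrived before $\sigma$ started before $\sigma$ under FUT. Let $\tau$ be the first time at or after $a_j$ at which FUT leaves no task unassigned.

The queue is nonempty throughout $[\sigma,\tau)$: an empty queue in $[\sigma,a_j)$ would make the next arrival time a later candidate for $\sigma$. So all servers are busy on $[\sigma,\tau)$. In addition,

$$V_{(j)}(\mathrm{FUT})\le\tau,\qquad\theta\ge a_j\ge\sigma.$$

Call a task *active* if it starts by $\tau$ and ends after $\sigma$. The round of a task that starts in $(\sigma,\tau]$ has no fillers. In particular, among the active tasks of a server, only the first can have fillers.

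Let $K_l$ be the largest number of pending tails on server $l$ at the end of the round of an active task, or $0$ if there is no such task. Define

$$G_l(t)=2h_l+\sum_{i\le r_l(t)}Y_{l,i}+\sum_{i\le\nu_l(r_l(t))+K_l}Z_{l,i},\qquad t^*=\max_lG_l(\theta).$$

Note that $G_l(t)\ge e_l(t)>t$. Property (c) implies:

- **(d)** If the head list has at most $r_l(t)$ entries after the round of an active task, that task completes before $G_l(t)$.

**Lemma 4.** *On every sample path, $V_{(j)}(\mathrm{FUT})\le t^*$ and $C_{(j)}(\mathrm{FUT})\le\max_lG_l(t^*)$.*

*Proof.* The first claim is immediate if $\tau\le t^*$, so suppose that $\tau>t^*$. The last active task of server $l$ ends at or after $\tau>G_l(\theta)$. By (d), the head list has more than $r_l(\theta)$ entries after its round. Thus every slot in $[\sigma,\theta]$ comes from a round with start time at most $\tau$.

Among those rounds, only the ones starting by $\sigma$ have fillers. By (b), these fillers have slots before $\sigma$. So every slot in $[\sigma,\theta]$ belongs to a kept task. By (a), this task starts no earlier than its slot, and it is therefore active. By (d), it starts before $t^*$. We have mapped the slots of $\mathcal T$ in $[\sigma,\theta]$ injectively to start times of FUT in $[\sigma,t^*]$, and none is moved earlier.

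Take $j$ jobs with a placement in $\mathcal T\cap[0,\theta]$. Move those that arrive at or after $\sigma$ by this injection. Place the others at their actual FUT start times, which precede $\sigma$. This places $j$ jobs within $[0,t^*]$ in the slot set formed by FUT's own start times. Lemma 1, applied to that set, proves the first claim.

For the second claim, consider a task started on server $l$ by time $V_{(j)}(\mathrm{FUT})\le\min\{\tau,t^*\}$. Either it ends by $\sigma$, or it is active. In the latter case, (a) and (b) show that all heads listed by the end of its round have slots at most $t^*$. By (d), it completes before $G_l(t^*)$. ∎

#### 3) Bounding the lag

Let $A_{l,N}$ be the sum of the $N$ tails of server $l$ that follow position $\nu_l(r_l(\theta))$, and put

$$M_l=\sup_{N\ge0}\big(A_{l,N}-3N\,\mathbb E[Z_{l,1}]\big).$$

**Lemma 5.** *$\mathbb E[\max_lh_lK_l]\le14c\Psi$ and $\mathbb E[\max_lM_l]\le\Phi$.*

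*Proof.* See Appendix A. ∎

*Proof of Proposition 3.* Let $t\ge\theta$. The heads at positions $r_l(\theta)<i\le r_l(t)$ sum to at most $t-\theta+h_l$, so at most $(t-\theta+h_l)/h_l$ of them are long. By (3), $A_{l,N}\le24ch_lN+M_l$. It follows that

$$G_l(t)\le e_l(\theta)+2h_l+(t-\theta+h_l)+24c\,(t-\theta+h_l+h_lK_l)+M_l.$$

Hence $G_l(t)-\theta\le25c\,(t-\theta)+H$, where

$$H=\max_l\big\{e_l(\theta)-\theta+27ch_l+24ch_lK_l+M_l\big\}.$$

Taking $t=\theta$ gives $t^*-\theta\le H$. Taking $t=t^*$ and using Lemma 4 gives $C_{(j)}(\mathrm{FUT})-\theta\le26cH$. By (1), Proposition 2, and Lemma 5,

$$\mathbb E[H]\le(3.6+27+336+1)\,c^2\Phi\le368\,c^2\Phi.$$

Since $26\cdot368<9600$, the proposition follows. ∎

*Proof of Theorem 1.* Sum Proposition 3 over $j$, and apply Proposition 1 and (1). ∎

## V. Conclusions

For non-preemptive batch jobs without replication, a non-anticipative policy can stay within an additive constant of the optimal mean average delay exactly when all service times have finite variance. FUT does so without knowing the distributions. On identical servers with power-law tails of index $\alpha>2$, its gap has the best possible order in $m$.

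We do not claim that the upper bounds are tight for light tails. Other delay metrics, and service distributions that depend on the job, are not covered here.

## Appendix A: Proof of Lemma 5

*Pending tails.* Fix a server that has an active task. Condition on the run of FUT and on the heads of all fillers. This determines the active tasks and the positions of all fillers, while the spare tails remain i.i.d.

Consider the long fillers generated up to and including the round of the first active task. Number them backwards as $g=0,1,2,\dots$, and call their spare tails $Z'_g$.

Look at the end of the round of any active task. If no spare tail has been used, then nothing has been dropped and nothing is pending. Otherwise, let $Z'_g$ be the last one used. Just after its use, no tail is pending and $d\ge-Z'_g$. Each dropped long item raises $d$ by $h$, so at most $\lceil Z'_g/h\rceil$ long items have been dropped since then.

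In that period, each dropped long task added one pending tail, and each kept long filler removed one. Exactly $g$ long fillers were processed. So the number of pending tails equals the number of dropped long items minus $g$. Therefore

$$hK\le h+\max_{g\ge0}(Z'_g-gh)^+.$$

For $x\ge0$, (3) gives

$$\Pr\big[\max_g(Z'_g-gh)>x\big]\le\frac1q\sum_{g\ge0}\bar F(x+(g+1)h)\le\frac1{qh}\int_x^\infty\bar F(y)\,dy\le8c\Pr[R>x].$$

By (1) and (2), $\mathbb E[\max_lh_lK_l]\le\Psi+12.8c\Psi\le14c\Psi$.

*Sums of tails.* Fix integers $r_1,\dots,r_m\ge1$, and let $\theta'$ be the value of $\theta_j$ computed from the first $r_l$ slots of each server $l$. We have $r_l(\theta)=r_l$ for all $l$ exactly when, on every server, $\theta'$ is at or after slot $r_l$ and before slot $r_l+1$. This event depends only on the first $r_l$ intervals of each server. Hence the tails that define the $M_l$ form independent i.i.d. sequences.

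In the definition of $M_l$, replace each subtracted term $3\mathbb E[Z_{l,1}]$ by an independent exponential variable with that mean, and call the result $M'_l$. By Jensen's inequality, conditionally on the tails, $\mathbb E[\max_lM_l]\le\mathbb E[\max_lM'_l]$.

Now $M'_l$ is the stationary waiting time of an M/G/1 queue with load $1/3$. By the Pollaczek–Khinchine formula [17], it is a sum of $N'$ independent equilibrium residuals of $Z_{l,1}$, where $\Pr[N'\ge i]=3^{-i}$. Each such residual has the law of $R_l-h_l$ given $R_l>h_l$.

The density of $R_l$ is at most $\mu_l$, so $p:=\Pr[R_l>h_l]\ge1/2$. For $i\ge1$, the probability that at least $i$ summands of $W_l$ exceed $h_l$ is $2(p/(1+p))^i\ge3^{-i}$. Thus $M'_l\le_{\rm st}W_l$. Independence across servers completes the proof. ∎

## Appendix B: Proof of Theorem 3

Assume that $\Gamma(P)<\infty$. We use one large job to force $P$ to keep its servers busy, and then release a burst of small jobs. Amplifying a backlog by later arrivals is a standard device in online lower bounds; see, e.g., [18].

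Read the service times of each server from an i.i.d. sequence. Let $N_l(u)$ count its positive partial sums that are at most $u$, and let $N=\sum_lN_l$. Let $T_r$ be the first time $u$ with $N(u)\ge r$. Let $\xi_r$ be the largest of the first $r$ entries of all the sequences. By the law of large numbers and uniform integrability, $T_r/r\to1/\mu$ almost surely and in $L^1$, and $\mathbb E[\xi_r]=o(r)$.

*Step 1: One large job.* Release a job with $k$ tasks at time $0$. Every policy has $C_1\ge T_k$, and a work-conserving policy has $C_1\le T_k+\xi_k$. Since $\Gamma(P)<\infty$, it follows that $C_1(P)/k\to1/\mu$ in probability. The same holds for $V_1(P)/k$, because $C_1-V_1\le\xi_k$.

Server $l$ runs at most $N_l(C_1(P))$ tasks, and the counts sum to $k$. So its share of the tasks tends to $\mu_l/\mu$ in probability.

Let $B_l(t)$ be the remaining time at $t$ of a task started on server $l$ before $t$, or $0$ if there is none. A task of length $X$ contributes $X^2/2$ to $\int B_l(t)\,dt$. Let $t$ be independent and uniform on $(0,(1+\delta)k/\mu)$. The law of large numbers and Fatou's lemma give

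$$\liminf_{k\to\infty}\mathbb E[B_l(t)]\ge\frac{\mathbb E[R_l]}{1+\delta},\qquad\lim_{k\to\infty}\Pr[V_1(P)<t]=\frac\delta{1+\delta}. \tag{4}$$

This also holds when $\mathbb E[R_l]=\infty$.

*Step 2: A burst.* Fix $k$ and $t>0$, and add $n-1$ single-task jobs at time $t$. Before $t$, policy $P$ behaves as in Step 1. For tasks started from $t$ on, use new sequences, and let $N_l,N,T_r,\xi_r$ now refer to them. Write $B_l=B_l(t)$ and $J=\mathbf 1\{V_1(P)<t\}$.

By time $t+u$, at most $N^B(u)=\sum_lN_l(u-B_l)$ of these tasks are complete, and $n-J$ jobs each need at least one of them. So the total delay under $P$ is at least

$$\int_0^\infty(n-J-N^B(u))^+du\ \ge\ \int_0^\infty(n-N^B(u))^+du-J\big(T_n+\max_lB_l\big).$$

An anticipative policy can idle until $t$. It then starts the $n-1$ small jobs and one task of job 1 without idling, and afterwards finishes job 1. Of these $n$ tasks, the ones complete by the last of their start times end at $t+T_1,t+T_2,\dots$. There are at most $m$ others, and each ends within $\xi_n$ of that start time. As $n\to\infty$, the expected total delay of this policy is therefore at most

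$$\mathbb E\Big[\sum_{r\le n}T_r\Big]+o(n)=\mathbb E\int_0^\infty(n-N(u))^+du+o(n).$$

The two integrals differ by

$$\int_0^\infty\big[(n-N^B)^+-(n-N)^+\big]du\ \ge\int_0^{T_n}(N-N^B)\,du\ \ge\sum_lB_l\,N_l(T_n-B_l).$$

Divide by $n$ and apply Fatou's lemma to obtain

$$\Gamma(P)\ge\sum_l\frac{\mu_l}\mu\,\mathbb E[B_l(t)]-\frac{\Pr[V_1(P)<t]}\mu.$$

Average over $t$, apply (4), and let $\delta\to0$. ∎

## Appendix C: Proof of Theorem 4

*Upper bound.* We have $\Pr[R_l>x]=O(x^{1-\alpha})$, and hence

$$\Pr[W_l>x]\le\sum_ii\,2^{-i}\Pr[R_l>x/i]=O(x^{1-\alpha}).$$

A union bound gives $\Psi\le\Phi=O(m^{1/(\alpha-1)})$. Apply Theorems 1 and 2.

*Lower bound.* Suppose that a job has a straggler when a slightly larger job arrives. If nothing else arrives, the new job should go first, since the old job is likely to be held up anyway. If a burst follows, the old job should go first. We show that a non-anticipative policy loses in one of these two cases.

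*Step 1: Scaling.* Normalize $\mathbb E[X]=1$. Choose $\kappa\in(0,1]$ such that $\bar F(10x)\ge\kappa\bar F(x)$ for all large $x$, and put $\delta=\kappa^2/104$. Let $L=\lceil\lambda m^{1/(\alpha-1)}\rceil$, where $\lambda$ is a large constant.

Measure time in units of $L$ and job sizes in units of $mL$ tasks. All instances below have a bounded number of jobs, of bounded size. Terms $o(1)$ refer to $m\to\infty$, are uniform over policies, and absorb rounding. We use three facts.

**(F1)** *With probability $1-o(1)$, in every interval within a fixed bounded horizon, the total size started is at most the length of the interval plus $o(1)$.*

To see this, divide the horizon into cells of length $\epsilon$. The starts in a cell are dominated by a sum of $m$ independent renewal counts, whose scaled value tends to $\epsilon$ in $L^1$. Then let $\epsilon\to0$.

**(F2)** *Starting at a fixed time, and as long as no server idles, any bounded size $y$ is started within time $y+\zeta$, where $\zeta\ge0$ and $\mathbb E[\zeta]=o(1)$.*

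In the original units, $m$ times the elapsed time is at most the initial remaining work plus the service times of the tasks started. The former has mean $O(m)$, by Lemma 3 with $z_r$ equal to the fixed time minus the server's $r$-th start time. The partial sums of the latter have expected maximal deviation $O(\sqrt{mL})$ from their means.

**(F3)** *For large $\lambda$, the longest service time among the unstarted tasks of a job of size at most 5 has conditional mean at most $\delta$. Also, the largest remaining service time at any fixed time has mean at most 1.*

The first mean is $O((mL)^{1/\alpha}/L)=O(\lambda^{(1-\alpha)/\alpha})$. The second is at most $3.6\Psi/L=O(1/\lambda)$, by Lemma 3 and (2).

Fix such a $\lambda$. Let $P$ be non-anticipative, and put $\gamma=\Gamma(P)/L$. We must bound $\gamma$ away from zero, so assume that $\gamma\le1/10$.

*Step 2: Creating a straggler.* Release job 1, of size 3, at time 0. By (F2) and (F3), its optimal mean delay is at most $3+\delta+o(1)$. On the event in (F1), $V_1(P)\ge3-o(1)$. On that event, $V_1(P)\ge3.5-o(1)$ if less than size $1/2$ is started by time 1. So for large $m$, policy $P$ starts size at least $1/2$ by time 1 with probability at least $1/2$.

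Let $p_0$ be the probability that some task started by time 1 lasts longer than 2. Decomposing according to the first such task gives

$$p_0\ge\lfloor mL/2\rfloor\,\bar F(2L)\,(1/2-p_0).$$

Since $mL\bar F(2L)$ is bounded away from zero, so is $p_0$.

By (F1), the unassigned size of job 1 just before time 2 lies in $[1/2,3]$ with probability $1-o(1)$. Hence there are $s\in[1/2,3]$ and a constant $p_1>0$, with $p_1$ independent of $m$ and $P$, such that the following event $\mathcal E$ has probability at least $p_1$:

> A task started by time 1 is still running at time 2, and the unassigned size of job 1 just before time 2 lies in $[s,s+\delta]$.

This event is observable at time 2. Let $Q$ be the largest remaining service time at that moment among the tasks started earlier. On $\mathcal E$, some running task has age between 1 and 2, so

$$\Pr[Q\ge8\mid\mathcal E]\ge\bar F(10L)/\bar F(L)\ge\kappa.$$

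From now on, measure time from time 2. Put $s'=(1+\kappa/2)s$, so that $s+s'\le8$, and put $N=\lceil9/(\delta p_1)\rceil$. Define two instances:

- $\mathcal I_1$ adds job 2, of size $s'$, at time 0.
- $\mathcal I_2$ adds job 2, and also $N$ jobs of size $s$ at time $s$.

Before time $s$, policy $P$ acts identically on both. Let $z$ be the positive part of $s$ minus the size of job 1 that $P$ starts in $[0,s)$.

For each instance we compare $P$ with a policy that copies $P$, except that it changes course at time 0 on $\mathcal E$. The lower bounds on the cost of $P$ below hold on the event in (F1). Outside that event they fail by at most a constant, which costs $o(1)$ in expectation.

*Step 3: Instance $\mathcal I_1$.* Work on $\mathcal E$, and note that $C_1\ge Q$. If $V_2\le V_1$ under $P$, then (F1) gives

$$V_1\ge s+s'-o(1),\qquad V_2\ge s'+s-z-o(1).$$

The second bound uses $s'>s$, which ensures that $V_2>s$. If $V_1<V_2$, then $V_1\ge s-o(1)$ and $V_2\ge s+s'-o(1)$. In both cases,

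$$C_1+C_2\ge\max\{s+s',Q\}+s'+s\,\mathbf 1\{Q\ge8\}-z-(s'-s)-o(1).$$

The comparison policy starts job 2 and then job 1. By (F2) and (F3), its value of $C_1+C_2$ exceeds $\max\{s+s',Q\}+s'$ by at most $3\delta+o(1)$ in conditional mean. Since $\kappa s-(s'-s)=\kappa s/2\ge\kappa/4$,

$$2\gamma\ge(\kappa/4-3\delta)\Pr[\mathcal E]-\mathbb E[z;\mathcal E]-o(1). \tag{5}$$

*Step 4: Instance $\mathcal I_2$.* On $\mathcal E$, when the burst arrives, jobs 1 and 2 have unassigned sizes at least $z$ and $s'-z-o(1)$ under $P$. Consider the jobs that have unassigned tasks at that time. By (F1), their sum of $V_i-s$ is at least the sum of their unassigned sizes, plus the smaller size in every pair of them, minus $o(1)$.

In any case $V_1\ge0$. Also, $z+\min\{s'-z,s\}=s+\min\{z,s'-s\}\ge s+\kappa z/2$. Therefore

$$\sum_i(C_i-s)\ge\frac{sN(N+1)}2+Ns+\frac{N\kappa z}2-s-o(1).$$

The comparison policy starts job 1, then the burst jobs one after another, and then job 2. It idles if it must wait for the burst. Apply (F2) from time 0, or from time $s$ if it idles, and apply (F3). In conditional mean, its value of $\sum_i(C_i-s)$ is at most that of

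$$\frac{sN(N+1)}2+Ns+s'+Q+2\delta(N+2)+o(1).$$

Since $s+s'+\mathbb E[Q]\le9$, we obtain

$$(N+2)\gamma\ge\frac{N\kappa}2\,\mathbb E[z;\mathcal E]-2\delta(N+2)\Pr[\mathcal E]-9-o(1).$$

Using $N\ge2$ and $9/N\le\delta\Pr[\mathcal E]$ gives

$$\mathbb E[z;\mathcal E]\le\frac{4\gamma+10\delta\Pr[\mathcal E]}\kappa+o(1). \tag{6}$$

Substitute (6) into (5). As $3\delta+10\delta/\kappa\le\kappa/8$, we get $6\gamma/\kappa\ge\kappa p_1/8-o(1)$. Thus $\Gamma(P)=\Omega(L)=\Omega(m^{1/(\alpha-1)})$, uniformly over non-anticipative policies. ∎
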